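# When Regular Updates Are Not Enough: The Extremal Age Distribution for Scalar Zero-Order-Hold Loops with Unknown Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etcibasi, Koksal, and Ekici showed that, under i.i.d. disturbances and optimal control, the best state-independent scheduler for a scalar LQR loop is as periodic as possible, whatever the controller tuning. In their simulations, a zero-order-hold (ZOH) controller lost stability at some communication rates. This paper determines how far scheduling alone can repair that failure. We consider scalar plants with pole $a\ge1$ and stationary ergodic, state-independent schedulers that must stabilize a whole interval of ZOH gains. Below the stability threshold of periodic sampling, and down to an explicit critical rate, one interval distribution gives simultaneous lower bounds on the longest interval and on all moments of the hold response. These bounds are attained in the limit of fine time slots. For the integrator with loop gains in $(0,\lambda_2]$, $\lambda_2\le1$, every rate $p>0$ is feasible. As $p\to0$, however, the time-average Age of Information must be at least $(0.1293\ldots-o(1))\lambda_2p^{-2}$, and the best LQR cost has order $p^{-4}$ at each fixed gain. For uncorrelated disturbances, we determine the leading constant of this cost up to a factor that tends to one as $\lambda_2\to0$.

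## 1 Introduction

In a networked control system, a scheduler decides when measurements cross a rate-limited link, and a controller decides how to use them. The two are usually designed separately. The network designer may know a range for the loop gain, but seldom the actuator gain or the weights used to tune the controller. Age of Information (AoI) [1] is attractive in this setting because it ranks schedules without reference to these quantities.

Etcibasi, Koksal, and Ekici [2] derived the scheduling objective of a scalar LQR loop and showed that it depends on higher moments of the inter-scheduling interval. For i.i.d. disturbances, their optimal scheduler is as periodic as possible and depends only on the rate. Antunes and Hespanha [3] proved a corresponding result for vector plants. Both results use a controller that recomputes its input between updates. For the zero-order-hold (ZOH) controller, the simulations in [2] again rank periodic scheduling first, but they also show a loss of stability.

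It is known that intervals which are unstable separately can form a stable sequence [4]. For a scalar ZOH loop, the mechanism is the one behind Young's Chebyshev step sizes for Richardson iteration [5]. Their random counterpart is the arcsine law, which optimizes the worst-case contraction rate [6, 7]. Altschuler and Parrilo [8] prove this through logarithmic potential theory, which is also our main tool. The effect of step order on error amplification is studied in [9, 10]. These works aim at fast convergence. The scheduling problem is different: the communication rate is prescribed, stability is a constraint, and the objective is age or the cost under persistent noise.

The contributions are as follows. First, for poles $a\ge1$ and a prescribed gain interval, we identify the distribution that replaces the as-periodic-as-possible law once periodic sampling is unstable. It consists of a band of short intervals and one long interval, and it minimizes every moment of the hold response at once. Second, we show that its bounds, and the critical rate at which it ceases to exist, are sharp as the time slots are refined. Third, for the integrator of [2] with gains in $(0,\lambda_2]$, $\lambda_2\le1$, we prove that the optimal ZOH cost has order $p^{-4}$ as the rate $p$ tends to zero. This last result needs no refinement of the slots. By comparison, the optimal controller of [2] has cost of order $p^{-1}$ under i.i.d. disturbances.

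Two further connections deserve credit. Measures formed by a point mass and a weighted equilibrium band are classical in the theory of incomplete polynomials [11, 12]. The order of our bound on the longest interval corresponds to a Markov-type inequality for polynomials with restricted zeros [13]. What we add is the exact simultaneous optimality and its consequence for the closed-loop cost.

Section 2 presents the model and the stability constraint. Section 3 solves the distributional problem. Section 4 treats the LQR cost of the integrator.

## 2 System Model

Consider the plant of [2],
$$X_{k+1}=aX_k+bU_k+W_k,\qquad X_0=0,$$
with $a\ge1$ and $b\ne0$. The disturbance has zero mean and $\mathbb E[W_iW_j]=\sigma^2\rho^{|i-j|}$, where $\sigma>0$ and $0\le\rho<1$. The case $\rho=0$ includes i.i.d. disturbances.

Samples are taken at times $0=t_0<t_1<\cdots$ and arrive after a fixed delay $\tau\ge1$. A *scheduler* is a stationary ergodic sequence of positive integers $\Delta_n=t_{n+1}-t_n$, with finite mean and independent of the disturbance. Its rate is $1/\mathbb E[\Delta]$, and its time-average AoI is $\mathbb E[\Delta^2]/(2\mathbb E[\Delta])+\tau+\frac12$. A *cyclic* scheduler repeats a finite list of intervals from a uniformly random starting position.

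The ZOH controller applies $U_k=0$ for $k<\tau$, and $U_k=-LZ_n$ for $t_n+\tau\le k<t_{n+1}+\tau$, where
$$Z_n=a^\tau X_{t_n}+\sum_{j=0}^{\tau-1}a^{\tau-1-j}bU_{t_n+j}.$$
Define the loop gain and the hold response by
$$\lambda=bL-a+1,\qquad s(d)=\frac{a^d-1}{a-1},$$
with $s(d)=d$ if $a=1$. Iterating the dynamics gives, for $0\le m\le\Delta_n$,
$$X_{t_n+\tau+m}=\bigl(1-\lambda s(m)\bigr)Z_n+\sum_{j=0}^{\tau+m-1}a^{\tau+m-1-j}W_{t_n+j},\tag{1}$$
$$Z_{n+1}=\bigl(1-\lambda s(\Delta_n)\bigr)Z_n+\sum_{j=0}^{\Delta_n-1}a^{\tau+\Delta_n-1-j}W_{t_n+j}.\tag{2}$$
For weights $q,r>0$, the cost is
$$J(\lambda)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k=0}^{N-1}\bigl(qX_k^2+rU_k^2\bigr).$$

The scheduler knows only that $\lambda\in\Lambda=[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2$. For $a=1$ we also allow $\Lambda=(0,\lambda_2]$ and then set $\lambda_1=0$. A scheduler is *$\Lambda$-stabilizing* if $J(\lambda)<\infty$ for every $\lambda\in\Lambda$. For $a=1$, the LQR gain satisfies $\lambda^2/(1-\lambda)=qb^2/r$, so the LQR tunings fill $(0,1)$.

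Given the schedule, $X_k$ and $U_k$ are linear in the disturbance. Its spectral density lies between $\sigma^2/\chi$ and $\chi\sigma^2$, where $\chi=(1+\rho)/(1-\rho)$. Hence $J$ is within a factor $\chi$ of its value at $\rho=0$, and we take $\rho=0$ in all proofs. We write $V_n$ for the variance of $Z_n$ given the schedule.

**Lemma 1.** *Let $\lambda>0$.*

*(i) If $J(\lambda)<\infty$, then*
$$\mathbb E\log|1-\lambda s(\Delta)|\le0.\tag{3}$$

*(ii) For a cyclic scheduler, strict inequality in (3) implies $J(\lambda)<\infty$.*

*(iii) If the intervals are i.i.d. and $J(\lambda)<\infty$, then $\lambda\mathbb E[s(\Delta)^2]\le2\mathbb E[s(\Delta)]$, and hence $s(\mathbb E[\Delta])\le2/\lambda$.*

*Proof.* By (2), $V_n\ge\sigma^2\prod_{j=1}^{n-1}(1-\lambda s(\Delta_j))^2$ for $n\ge1$. If (3) fails, the ergodic theorem shows that $V_n$ grows exponentially while $t_n$ grows linearly, almost surely. Since $U_{t_n+\tau}=-LZ_n$ and $L\ne0$, Fatou's lemma gives $J=\infty$. This proves (i).

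In (ii), the product of the multipliers over a cycle has modulus less than one. Thus $V_n$ is bounded, and (1) bounds the cost.

For (iii), suppose that $\mathbb E[(1-\lambda s(\Delta))^2]>1$. Then $\mathbb E[(1-\lambda s(\Delta))^2;\Delta\le d]>1$ for some $d$. By independence, $\mathbb E[Z_n^2;\,t_n\le nd]$ grows exponentially, so $J=\infty$. The last assertion follows from Jensen's inequality. ∎

Define $\mu_0$ by $s(\mu_0)=2/\lambda_2$. No scheduler with i.i.d. intervals, and in particular no periodic one, is $\Lambda$-stabilizing at a rate below $1/\mu_0$.

**An example.** Take $a=1$ and $\Lambda=(0,1]$, so that $\mu_0=2$. Alternating the intervals $1$ and $5$ is $\Lambda$-stabilizing at rate $1/3$, because $-0.8\le(1-\lambda)(1-5\lambda)<1$ on $\Lambda$. Periodic sampling at this rate fails for $\lambda>2/3$. Drawing $1$ and $5$ independently with equal probabilities fails for $\lambda>6/13$. Thus the interval distribution does not even determine whether the ZOH cost is finite.

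## 3 Minimum-Age Scheduling under a Stability Constraint

In this section, we minimize over all real random intervals $\Delta\ge0$ with finite mean that satisfy (3) on $\Lambda$. We call such intervals *admissible*. By Lemma 1, the resulting lower bounds apply to every $\Lambda$-stabilizing scheduler.

We first record some standard identities. Let $\omega(dy)=dy/(\pi\sqrt{1-y^2})$ on $[-1,1]$, and let $T_j$ be the Chebyshev polynomials. Write a real $x$ as $(z+z^{-1})/2$ with $|z|\ge1$. The expansion
$$\log|x-y|=\log\frac{|z|}2-2\sum_{j\ge1}\frac{\operatorname{Re}z^{-j}}{j}\,T_j(y)$$
holds in $L^2(\omega)$. It gives
$$\int\log|x-y|\,\omega(dy)=\log\frac{|z|}2,\qquad \int\log|x-y|\,T_j(y)\,\omega(dy)=-\frac{\operatorname{Re}z^{-j}}j.\tag{4}$$

For $c=(w+w^{-1})/2$ with $w$ real and $|w|>1$, put
$$\omega_c(dy)=\frac{\sqrt{c^2-1}}{|c-y|}\,\omega(dy).$$
This density is a Poisson kernel, so $\int T_j\,d\omega_c=w^{-j}$ for $j\ge0$. Summing the expansion and using $2(x-c)=(z-w)(1-1/(zw))$, we obtain
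$$\int\log|x-y|\,\omega_c(dy)=\log|x-c|+g_c(x)-\log|w|,\qquad g_c(x)=\log\left|\frac{zw-1}{z-w}\right|.\tag{5}$$
The function $g_c$ is nonnegative, vanishes on $[-1,1]$, and tends to $\log|w|$ at infinity. For $t>0$ with $\cosh t\ne c$,
$$\frac{d}{dt}\,g_c(\cosh t)=\frac{\operatorname{sgn}(c)\sqrt{c^2-1}}{c-\cosh t}.\tag{6}$$

**Definition 1 (Extremal interval).** Define $v_0\ge0$ by $\tanh^2(v_0/2)=\lambda_1/\lambda_2$. Let $\Gamma$ be the curve of positive pairs $(v,u)$ with $v\ge v_0$ and
$$u\tanh(u/2)\ge v\coth(v/2),\quad\text{with equality unless }v=v_0.\tag{7}$$
For $(v,u)\in\Gamma$, put $\theta=v/u$ and $\ell=1/(\lambda_2(\cosh v-1))$. The *extremal interval* $\Delta^*$ is defined by $s(\Delta^*)=\ell(x^*+\cosh v)$, where $x^*$ has distribution
$$\nu=\omega_{-\cosh v}-\theta\,\omega_{\cosh u}+\theta\,\delta_{\cosh u}.$$

The continuous part of $\nu$ has $\omega$-density
$$H(x)=\frac{\sinh v}{\cosh v+x}-\frac{\theta\sinh u}{\cosh u-x}.$$
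This function is strictly decreasing on $[-1,\cosh u)$, and the inequality in (7) says exactly that $H(1)\ge0$. Hence $\nu$ is a probability distribution.

We associate with a point $y\ge-1$ the gain $\lambda=1/(\ell(y+\cosh v))$. The band $[-1,1]$ then corresponds to the gains $[\lambda_2\tanh^2(v/2),\lambda_2]\subset\Lambda$. If $s(\Delta)=\ell(x+\cosh v)$, condition (3) becomes
$$\mathbb E\log|y-x|\le\log(y+\cosh v).\tag{8}$$

**Lemma 2.** *The interval $\Delta^*$ is admissible, with equality in (8) for every $y\in[-1,1]$.*

*Proof.* By (5) and $\theta u=v$,
$$\Psi(y):=\int\log|y-x|\,\nu(dx)-\log|y+\cosh v|=g_{-\cosh v}(y)-\theta g_{\cosh u}(y).\tag{9}$$
Thus $\Psi=0$ on the band, which covers $\Lambda$ if $v=v_0$.

If $v>v_0$, then $H(1)=0$, and (6) gives $\frac{d}{dt}\Psi(\cosh t)=H(\cosh t)$. This derivative is negative for $0<t<u$ and positive for $t>u$. Since $\Psi(1)=0$ and $\Psi(\infty)=v-\theta u=0$, we have $\Psi\le0$ on $[1,\infty)$. ∎

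The next theorem is the counterpart of [2, Corollary 1] under the stability constraint.

**Theorem 1.** *Fix $(v,u)\in\Gamma$. Every admissible $\Delta$ with $\mathbb E[\Delta]\ge\mathbb E[\Delta^*]$ satisfies*
$$\mathbb E[s(\Delta)^k]\ge\mathbb E[s(\Delta^*)^k]\quad(k=1,2,\dots),\qquad \operatorname{ess\,sup}\Delta\ge\operatorname{ess\,sup}\Delta^*.$$

*Proof.* We construct a nonnegative multiplier for the constraints (8).

Write $f(x)=(x+\cosh v)^k=\sum_jf_jT_j(x)$. All $f_j$ are nonnegative, because $2xT_j=T_{j+1}+T_{|j-1|}$. Put $Q_f=\sum_jjf_jT_j$.

For $x\ge-\cosh v$, let $\varphi(x)$ be the interval whose hold response is $\ell(x+\cosh v)$. If $a=1$, then $\varphi(x)=\ell(x+\cosh v)$, and we put $Q_\varphi(x)=\ell x$. If $a>1$, let $c_a=\cosh v+1/((a-1)\ell)$. Then
$$\varphi(x)=\frac1{\log a}\log\frac{x+c_a}{c_a-\cosh v},\quad\text{and we put}\quad Q_\varphi(x)=\frac1{\log a}\left(1-\frac{\sqrt{c_a^2-1}}{x+c_a}\right).\tag{10}$$
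In both cases $\varphi$ is concave, $Q_\varphi$ is concave and strictly increasing on $[-1,\infty)$, and $Q_\varphi'(1)\le\varphi'(1)$.

For a function $Q$, write $\mathcal UQ(x)=\int\log|x-y|\,Q(y)\,\omega(dy)$. By (4)–(6), each pair $(\psi,Q)$ among $(f,Q_f)$, $(\varphi,Q_\varphi)$, and $(0,1)$ satisfies
$$\psi+\mathcal UQ\text{ is constant on }[-1,1],\qquad \frac d{dt}(\psi+\mathcal UQ)(\cosh t)=Q(\cosh t)\quad(t>0).\tag{11}$$
Indeed, $T_j+\mathcal U(jT_j)$ vanishes on the band and equals $\sinh(jt)$ at $\cosh t$. For (10), $(\varphi+\mathcal UQ_\varphi)\log a$ equals $\log|z|-g_{-c_a}(x)$ plus a constant.

Choose $\alpha$ and $\alpha_0$ so that $Q=Q_f-\alpha Q_\varphi+\alpha_0$ satisfies
$$Q(\cosh u)=0,\qquad\int_0^uQ(\cosh t)\,dt=0.\tag{12}$$
Both $Q_f$ and $Q_\varphi$ are strictly increasing on $[1,\infty)$, so this system has a solution with $\alpha>0$. Let $G=f-\alpha\varphi+\mathcal UQ-G_0$, where the constant $G_0$ makes $G$ vanish on $[-1,1]$. We verify three sign conditions.

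First, $Q$ is convex on $[1,\infty)$. By (12), it vanishes at $\cosh u$ and at some $x_1\in(1,\cosh u)$. It is therefore nonnegative on $[1,x_1]$, nonpositive on $[x_1,\cosh u]$, and nonnegative afterwards. Since $G(\cosh t)=\int_0^tQ(\cosh t')\,dt'$, we obtain $G\ge0$ on $[1,\infty)$ and $G(\cosh u)=0$. We also have $Q(1)\ge0$ and $Q'(1)\le0$.

Second, $|T_j'|\le j^2=T_j'(1)$ on $[-1,1]$. Hence each $T_j$ lies above its tangent at $1$ on the band. The convex function $-Q_\varphi$ does too. Consequently,
$$Q(y)\ge Q(1)+Q'(1)(y-1)\ge0,\qquad -1\le y\le1.$$

Third, $Q'(1)\le0$ gives
$$f'(1)=\sum_jj^2f_j\le\sum_jj^3f_j=Q_f'(1)\le\alpha Q_\varphi'(1)\le\alpha\varphi'(1).$$
The convex function $f-\alpha\varphi$ is thus nonincreasing on $[-\cosh v,1]$. Also, $\mathcal UQ$ is nonincreasing to the left of $-1$, because $Q\ge0$ on the band. Hence $G\ge0$ on $[-\cosh v,-1]$.

Now let $\Delta=\varphi(x)$ be admissible. Take expectations in $G(x)\ge0$, and integrate (8) against the nonnegative measure $Q\,d\omega$. The integrals can be exchanged because $\log(1+|x|)$ is integrable. This gives
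$$\mathbb E[f(x)]-\alpha\mathbb E[\Delta]\ge G_0-\int\log(y+\cosh v)\,Q(y)\,\omega(dy).$$
Equality holds for $\Delta^*$, by Lemma 2 and because $G$ vanishes on the support of $\nu$. Since $\alpha>0$, the moment inequality follows. Taking $k$th roots and letting $k\to\infty$ gives the last claim. ∎

At a given mean, $\Delta^*$ therefore minimizes, among admissible intervals, the objectives $P_3$ (for $a>1$) and $P_4$ and $P_8$ (for $a=1$) of [2]. Up to a constant, each is a nonnegative combination of moments of $s(\Delta)$.

We next determine which means occur. Put $\mu_c=\infty$ if $a=1$. If $a>1$, put
$$\mu_c=\frac1{\log a}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\kappa=\frac{\lambda_2+a-1}{\lambda_1+a-1}.$$
Here $\kappa$ is the ratio of the largest to the smallest value of $bL$.

**Corollary 1.** *Every admissible interval has mean at most $\mu_c$. The map $(v,u)\mapsto\mathbb E[\Delta^*]$ is a homeomorphism from $\Gamma$ onto $(\mu_0,\mu_c)$.*

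*Proof.* Let $a>1$ and take $v=v_0$. The definitions give
$$\frac{(c_a-1)(\cosh v+1)}{(c_a+1)(\cosh v-1)}=\kappa,$$
and the formula for $g_c$ then gives $g_{-c_a}(-\cosh v)=g_{-\cosh v}(-c_a)=\mu_c\log a$. Integrating (8) against $\omega_{-c_a}$ and using (5) and (10), we obtain
$$\mathbb E[\Delta]\log a+\mathbb E[g_{-c_a}(x)]\le\mu_c\log a.$$
This proves the first claim.

By Theorem 1, two extremal intervals with equal means have the same moments of $s(\Delta^*)$. Being bounded, they have the same distribution. The distribution determines $v$ through the end of its band, and $u$ through the mass of its atom. Thus the mean is continuous and injective along $\Gamma$, and it remains to find its limits at the two ends.

As $v\to\infty$, (7) gives $u-v\to0$. The mass of the atom tends to one and its hold response tends to $2/\lambda_2$. The mean therefore tends to $\mu_0$.

At the other end, either $v=v_0>0$ and $u\to\infty$, or $v_0=0$ and $v\to0$. For $a=1$, the mean is $\ell(\sinh v+\theta\sinh u)$, which diverges in both cases. For $a>1$, (9) and (10) give $\mathbb E[\Delta^*]\log a=\Psi(-c_a)$. This tends to $\mu_c\log a$, since $\theta\to0$ and $g_{\cosh u}(-c_a)$ stays bounded. ∎

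To see that these bounds are sharp, divide each slot into $M$ sub-slots. The refined plant has parameters $a^{1/M}$ and $b\,s(1/M)$, and the feedback gain $L$ is unchanged. An interval of $d$ sub-slots has multiplier $1-\lambda s(d/M)$. We continue to measure intervals in the original slots.

**Theorem 2.** *Let $\mu\in(\mu_0,\mu_c)$, let $\Delta^*$ have mean $\mu$, and let $\varepsilon>0$. There is a finite list of positive reals $h_1,\dots,h_n$ with average at least $\mu$ such that*
$$\prod_j|1-\lambda s(h_j)|<1\quad\text{for all }\lambda\in\Lambda.\tag{13}$$
*Its largest entry is less than $\operatorname{ess\,sup}\Delta^*+\varepsilon$, and its empirical distribution is within Wasserstein distance $\varepsilon$ of the law of $\Delta^*$. For all large $M$, the entries can be taken to be multiples of $1/M$. They then form a $\Lambda$-stabilizing cyclic scheduler for the refined plant.*

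*Proof.* Take a point of $\Gamma$ whose mean is slightly larger than $\mu$. Mix its distribution $\nu$ with a small multiple of $\omega_{-\cosh v}$. For the latter measure, the left side of (8) minus the right side is $g_{-\cosh v}(y)-v$, which is negative for all $y\ge-1$ by (6). Hence the mixture satisfies (8) strictly on $\Lambda$.

Choose empirical measures $\nu_n$ on $[-1,\cosh u]$ that converge weakly to the mixture $\bar\nu$. If $y_n\to y$, truncating the logarithm from below shows that
$$\limsup_n\int\log|y_n-x|\,\nu_n(dx)\le\int\log|y-x|\,\bar\nu(dx).$$
Thus (13) holds on any given compact subset of $\Lambda$ for large $n$. This suffices, because for all sufficiently small gains every factor lies in $(0,1)$. For the same reason, (13) survives rounding the entries up to multiples of $1/M$ when $M$ is large. The other properties follow from weak convergence on a bounded set, and Lemma 1(ii) gives stability. ∎

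For $a>1$, the condition $\mu<\mu_c$ reads
$$\kappa<\left(\frac{a^\mu+1}{a^\mu-1}\right)^2.$$
This is Tannenbaum's optimal gain margin for dynamic LTI control of a plant with pole $a^\mu$; see [14] and [15, eq. (9)]. By Lemma 1(iii), a held static gain with i.i.d. intervals requires $\kappa<(a^\mu+1)/(a^\mu-1)$. With fine slots, timing alone therefore squares this limit on the gain margin.

## 4 Age and LQR Cost of the Integrator at Low Rates

We now take $a=1$, as in the car-following model of [2], and $\Lambda=(0,\lambda_2]$ with $\lambda_2\le1$. Schedulers use the original integer slots. Let $\zeta=1.19967\ldots$ be the positive solution of $\zeta\tanh\zeta=1$, and put
$$\gamma=\cosh^{-2}\zeta=0.30518\ldots$$

**Corollary 2.** *As $p\to0$, every $\Lambda$-stabilizing scheduler of rate at most $p$ satisfies*
$$\operatorname{ess\,sup}\Delta\ge(1-o(1))\,\gamma\,\frac{\lambda_2}{p^2},\qquad \frac{\mathbb E[\Delta^2]}{2\mathbb E[\Delta]}\ge(1-o(1))\,\frac{\gamma(2-\gamma)}4\,\frac{\lambda_2}{p^2},$$
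$$\frac{\mathbb E[\Delta^3]}{\mathbb E[\Delta]}\ge(1-o(1))\,\frac{\gamma^2(8-4\gamma-\gamma^2)}8\,\frac{\lambda_2^2}{p^4}.$$
*The extremal interval of mean $1/p$ attains all three bounds asymptotically.*

*Proof.* By Theorem 1 and Corollary 1, it suffices to evaluate these quantities for $\Delta^*$ as its mean $\mu$ tends to infinity. Put $\eta=1/\gamma$. In this limit $v\to0$ and $u\to2\zeta$, so
$$\ell\sim\frac2{\lambda_2v^2},\qquad\cosh u\to2\eta-1,\qquad\theta\sinh u\sim v(\eta-1).$$
For $k=1,2,3$, the integral
$$\int(x+\cosh v)^k\,d\omega_{-\cosh v}=\sinh v\int(x+\cosh v)^{k-1}\,d\omega$$
is asymptotic to $v$, $v$, and $3v/2$, respectively. The signed measure $\delta_{\cosh u}-\omega_{\cosh u}$ maps $T_j$ to $\sinh(ju)$. In the limit, it therefore maps $(1+x)^k$ to $\sinh u$ times $1$, $2\eta+1$, and $4\eta^2+2\eta+\frac32$. Hence
$$\mu\sim\ell v\eta,\qquad\mathbb E[\Delta^{*2}]\sim\ell^2v\eta(2\eta-1),\qquad\mathbb E[\Delta^{*3}]\sim\ell^3v\eta\left(4\eta^2-2\eta-\tfrac12\right).$$
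The atom lies at $\ell(\cosh u+\cosh v)\sim2\eta\ell$. Substituting $\ell\sim\lambda_2\mu^2/(2\eta^2)$ completes the proof. ∎

Stability thus raises the time-average AoI from order $1/p$ to at least $(0.1293\ldots-o(1))\lambda_2/p^2$.

The ZOH cost also depends on the order of the intervals, and the intervals must be integers. The next lemma controls rounding by treating it as a complex perturbation of the gain. For $\lambda\in\Lambda$, put $\xi=\lambda/\lambda_2$, $\delta=\lambda_2^{1/4}$, and
$$F(h)=\tfrac12\log\Bigl[(1+\lambda)\bigl((1-\lambda h)^2+\lambda\bigr)\Bigr].$$

**Lemma 3.** *For every $h>0$, $\log|1-\lambda\lceil h\rceil|\le F(h)$. If $h_1,\dots,h_n$ satisfy (13), then $\frac1n\sum_jF(h_j)\le4\xi\delta$.*

*Proof.* The first claim follows from $(t+\lambda)^2\le(1+\lambda)(t^2+\lambda)$ with $t=|1-\lambda h|$.

For the second, let $\lambda'=\lambda/(1+i\sqrt\lambda)$. Then $F(h)=\log(1+\lambda)+\log|1-\lambda'h|$. The Bernstein–Walsh inequality [12] states that a polynomial of degree $n$ bounded by one on $[0,\lambda_2]$ has modulus at most $e^{ng}$ at $\lambda'$, where $g\ge0$ and
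$$\cosh g=\frac{|\lambda'|+|\lambda_2-\lambda'|}{\lambda_2}=\frac{\xi+\sqrt{(1-\xi)^2+\lambda}}{\sqrt{1+\lambda}}.$$
If $\xi>\frac12$, then $\cosh g\le1+\delta^2$, so $g\le\sqrt2\,\delta\le3\xi\delta$.

If $\xi\le\frac12$, note that $t+\sqrt{(1-t)^2+\lambda}$ has derivative at most $2\lambda$ on $[0,\frac12]$. Thus $\cosh g\le1+2\xi\lambda$, and $g\le2\xi\delta^2\le3\xi\delta$.

Finally, $\log(1+\lambda)\le\xi\delta$. ∎

**Theorem 3.** *Let $a=1$, $\Lambda=(0,\lambda_2]$ with $\lambda_2\le1$, and $\rho=0$. Define*
$$A(\lambda)=\frac{\gamma^2(8-4\gamma-\gamma^2)}{24}\cdot\frac{q\sigma^2\lambda\lambda_2^2}{2-\lambda}=0.0259\ldots\times\frac{q\sigma^2\lambda\lambda_2^2}{2-\lambda}.$$

*(i) For every family of $\Lambda$-stabilizing schedulers of rates at most $p$, and every fixed $\lambda\in\Lambda$,*
$$\liminf_{p\to0}p^4J(\lambda)\ge A(\lambda).$$

*(ii) For all small $p$, there is a $\Lambda$-stabilizing cyclic scheduler of rate at most $p$, depending only on $p$ and $\lambda_2$, such that for every fixed $\lambda\in\Lambda$,*
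$$\limsup_{p\to0}p^4J(\lambda)\le(1+10\delta)^4A(\lambda).$$
*These schedulers also meet the first two bounds of Corollary 2 within a factor $(1+10\delta)^2+o(1)$.*

*For $0<\rho<1$, (i) holds with $A/\chi$ and (ii) holds with $\chi A$.*

*Proof.* Equations (1) and (2) give
$$V_{n+1}=(1-\lambda\Delta_n)^2V_n+\sigma^2\Delta_n.$$
They also show that an interval of length $d$ entered with variance $V$ has cost
$$q\sum_{m=1}^d\bigl[(1-\lambda m)^2V+(\tau+m)\sigma^2\bigr]+rL^2Vd.\tag{14}$$
Let $V_*=\sigma^2/(\lambda(2-\lambda))$, the stationary variance under unit intervals.

*Lower bound.* For every integer $d\ge1$,
$$(1-\lambda d)^2V_*+\sigma^2d-V_*=\lambda^2d(d-1)V_*\ge0.$$
Thus $V_n\ge(1-\epsilon)V_*$ with $\epsilon\in[0,1]$ implies
$$V_{n+1}\ge(1-\epsilon)V_*+\epsilon\sigma^2=\bigl(1-\epsilon(1-\lambda)^2\bigr)V_*.$$
Hence $\liminf_nV_n\ge V_*$ along every schedule. The ergodic theorem and Fatou's lemma yield
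$$J(\lambda)\ge\frac{qV_*}{\mathbb E[\Delta]}\,\mathbb E\sum_{m=1}^{\Delta}(1-\lambda m)^2.$$
In particular, $R=\mathbb E[\Delta^3]/\mathbb E[\Delta]$ is finite. The sum is at least $\lambda^2\Delta^3/3-2\lambda\Delta^2$, so Cauchy–Schwarz gives
$$J(\lambda)\ge qV_*\bigl(\lambda^2R/3-2\lambda\sqrt R\bigr).$$
Corollary 2 now proves (i).

*Construction.* Put $\mu=(1+10\delta)/p$, $B=\lceil\log\log\mu\rceil$, and $d_0=\lfloor1/\lambda_2\rfloor$. Below, constants $C$ may depend on the system and on $\lambda$, but not on $p$ or on the block considered.

For $\Delta^*$ of mean $\mu$,
$$\mathbb E[\Delta^{*1/3}]\le\ell^{1/3}\sinh v\int(x+\cosh v)^{-2/3}\,\omega(dx)+\theta\,\ell^{1/3}(\cosh u+\cosh v)^{1/3}\le C,$$
because $\ell=O(v^{-2})$, $\theta=O(v)$, and the integral is $O(v^{-1/3})$.

By Theorem 2, choose a list $h_1\le\dots\le h_n$ satisfying (13), with average at least $\mu$ and $\sum_jh_j^{1/3}\le Cn$. We may require its maximum and its first three moments to be within a factor $1+o(1)$ of those of $\Delta^*$. Repeat the list if necessary so that $B$ divides $n$.

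Split the sorted list into $B$ consecutive classes of equal size. Form $n/B$ groups, each containing one entry from every class. The entry from the top class is called long, and the others short. Since $\sum_jh_j^{1/3}\le Cn$, every short entry is at most $CB^3$.

From group $i$, form the following block of intervals:

1. its short entries, rounded up, in nonincreasing order;
2. $\lceil9\delta B\rceil$ intervals of length $d_0$;
3. $\lceil\sqrt B\rceil$ intervals of length one;
4. its long entry, rounded up to an integer $d_i$;
5. $\lceil d_i^{1/4}\rceil$ intervals of length one.

The scheduler cycles through the blocks $i=1,\dots,n/B$.

*Rate and stability.* Hölder's inequality gives $\sum_id_i^{1/4}\le CnB^{-1/4}$. A cycle therefore has at most $(1+9\delta+o(1))n$ intervals and lasts at least $n\mu$ slots. Its rate is at most $p$ for small $p$. The inserted intervals have bounded length, so the two age claims follow from Corollary 2.

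Since $0\le1-\lambda d_0\le e^{-\xi/2}$, Lemma 3 bounds the modulus of the product of all multipliers by $e^{4\xi\delta n-9\xi\delta n/2}<1$. This holds for every $\lambda\in\Lambda$, so the scheduler is $\Lambda$-stabilizing.

*Variance within a block.* Fix $\lambda$. Write $F=F_++F_-$, where $F_+(h)=F(\max\{h,1/\lambda\})$. Then $F_+$ is nondecreasing and bounded below, while $F_-$ is nonincreasing with values in $[0,C]$.

For each short entry, bound $F_+$ by its average over the next class. Bound $F_-$ by its average over the preceding class, or by $C$ in the first class. Summing over the short entries of one group gives
$$\sum_{\text{short}}F(h)\le\frac Bn\sum_{j=1}^nF(h_j)+C\le4\xi\delta B+C.$$
So the product of the multipliers in part 1 has modulus at most $Ce^{4\xi\delta B}$. Multipliers of modulus greater than one come first in this part. Hence the same bound holds for every terminal segment of it.

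Suppose the block starts with variance $V$. The noise injected in part 1 has total variance at most $CB^4$. After part 2, the variance is therefore at most
$$Ce^{-\xi\delta B}(V+B^4)+C.$$
Part 3 multiplies the deviation from $V_*$ by $(1-\lambda)^{2\lceil\sqrt B\rceil}$. Thus the long interval is entered with variance
$$V'\le V_*+o(1)(1+V).$$
After parts 4 and 5, the variance is at most
$$V_*+(1-\lambda)^{2\lceil d_i^{1/4}\rceil}\bigl(d_i^2V'+\sigma^2d_i\bigr)\le C(1+V').$$
For small $p$, these inequalities show that, after a transient, every block starts with $V\le C$. Every long interval is then entered with $V'\le V_*+o(1)$.

*Cost.* Parts 1–3 contain $O(B)$ intervals of length at most $CB^3$. Their variances are at most $(CB)^{CB}$, so their cost is $\mu^{o(1)}$. By (14), part 4 costs at most
$$\bigl(q\lambda^2V_*/3+o(1)\bigr)d_i^3+Cd_i^2.$$
In part 5 the variance starts at most $Cd_i^2$ and converges geometrically to $V_*$, so this part costs at most $Cd_i^2$. Summing over the blocks and dividing by the cycle length gives
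$$J(\lambda)\le\left(\frac{q\lambda^2V_*}3+o(1)\right)\frac{\mathbb E[\Delta^{*3}]}\mu+O(\mu^2)=(1+o(1))A(\lambda)\mu^4.$$
This proves (ii). The statement for $\rho>0$ follows from the spectral bounds in Section 2. ∎

Letting $\lambda_2\uparrow1$ in (i) and taking $\lambda_2=1$ in (ii) shows that the order $p^{-4}$ is optimal for schedulers that stabilize every LQR tuning. The lower bound holds at each fixed gain, including gains far from the top of the range.

## 5 Conclusion

This paper examined how far the as-periodic-as-possible principle extends to scalar ZOH loops whose gain is known only to lie in an interval. Independent intervals cannot cross the stability threshold of periodic sampling, but ordered intervals can. Below that threshold, one band-and-atom distribution minimizes all moments of the hold response and the longest interval, and it is attainable in the limit of fine slots. For the integrator with gains in $(0,\lambda_2]$, $\lambda_2\le1$, ordering makes every positive rate feasible, at the price of an AoI of order $p^{-2}$ and an LQR cost of order $p^{-4}$.

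The lower bounds do not apply to a scheduler designed for one known gain, or to one that observes the state. The exact cost constant at a fixed slot length, and its value under correlated disturbances, remain open.
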